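# A SHORT CONVERGENCE PROOF FOR THE SOLODOV–SVAITER INEXACT PROXIMAL POINT FRAMEWORK

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the convergence theorems for the unified inexact proximal point method of Solodov and Svaiter. The setting is the original one: a maximal monotone operator on a Hilbert space, ε-enlargements, relative error tolerances bounded away from one, proximal parameters bounded away from zero, and relaxation parameters in a compact subinterval of $(0,2)$. We prove weak convergence when a solution exists, and linear convergence when the inverse operator is Lipschitz-continuous at zero. In the latter case convergence is superlinear if the tolerances tend to zero, the proximal parameters to infinity, and the relaxation parameters to one. The main step compares the projected point with the exact proximal point for the parameter $(1-\sigma^2)c$, where $c$ is the proximal parameter and $\sigma$ the tolerance. The resulting bound on the linear rate is never larger than the original one, and is strictly smaller when the tolerance bound is positive.

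**Key words.** Maximal monotone operator, inexact proximal point method, relative error, rate of convergence.

## 1 Introduction and Motivation

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We are concerned with the problem

$$\text{find } x\in\mathcal H \text{ such that } 0\in T(x). \tag{1}$$

By Minty's theorem [6], for every $x\in\mathcal H$ and $t>0$ there is exactly one pair $(z,w)$ with

$$w\in T(z),\qquad z+tw=x. \tag{2}$$

We write $z=J_t(x)$. The proximal point method is the iteration $x^{k+1}=J_{c_k}(x^k)$. Rockafellar [9] analyzed inexact versions of it, using for the rate of convergence the rule

$$\|x^{k+1}-J_{c_k}(x^k)\|\le \delta_k\|x^{k+1}-x^k\|,\qquad \sum_k\delta_k<\infty. \tag{3}$$

Solodov and Svaiter showed that a fixed relative tolerance suffices if each approximate solution is followed by a projection step [11] or an extragradient step [10]. The second method also accepts elements of the enlargement of Burachik, Iusem and Svaiter [2],

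$$T^\varepsilon(y)=\{v\in\mathcal H\mid \langle v-w,y-z\rangle\ge-\varepsilon \text{ for all } z\in\mathcal H,\ w\in T(z)\}. \tag{4}$$

In [13] they combined the two methods under a weaker acceptance rule, obtaining Algorithm 2.1 below. Their main result has two parts. The iterates converge weakly if (1) is solvable [13, Theorem 6], and linearly, with an explicit factor, if $T^{-1}$ is Lipschitz-continuous at zero [13, Theorem 8].

Most of the work lies in the second part. The Lipschitz hypothesis concerns the graph of $T$, whereas the algorithm produces only points in the graph of $T^\varepsilon$. In [13] this gap is bridged by the point $J_{a_k}(x^k)$, where $a_k$ is the stepsize of the projection. That argument uses an error bound imported from [12] and a lower bound on $a_k$. The latter comes from a two-sided estimate, obtained by solving a quadratic inequality. The pieces are then joined by a weighted Cauchy–Schwarz inequality.

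Later work has extended the method in several directions, including variable metrics [8]. The inertial version in [1] is analyzed in $\mathbb R^n$ with $\varepsilon=0$, and quotes the two-sided estimate of [13]. The weak convergence proof in [14] concerns the stricter rule of [10]. The warped resolvent scheme of [5], which converges linearly under metric subregularity, uses exact graph points of its set-valued operator. A general account of convergence proofs by projection onto halfspaces is given in [3].

The purpose of this paper is to prove both parts of the result of [13] more simply. We rewrite the acceptance rule as two inequalities in which $\varepsilon$ no longer occurs. Weak convergence then follows by the classical argument of [7, 9], and the saving in this part is modest. The main simplification is the following estimate for the projected point $p$ produced from $x$:

$$\|p-J_{(1-\sigma^2)c}(x)\|\le\sqrt{(1-\sigma^2)^{-2}-1}\ \|p-x\|. \tag{5}$$

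This has the form of the inequality in (3), and it is proved by completing one square. The plan of comparing with an exact proximal point, and then using the decrease of the distance to the solution, is taken from [9, 13]. Indeed, the analogue of (5) for $J_{a_k}$ is contained in [13, (30)]. What appears to be new is the parameter $(1-\sigma^2)c$. It does not depend on the approximate solution, and with it (5) replaces all the auxiliary estimates listed above. The only results we use without proof are Minty's theorem and the weak sequential compactness of closed balls.

## 2 The framework and its basic estimates

We first recall the acceptance rule of [13].

**Definition 1** *Let $x\in\mathcal H$, $c>0$ and $\sigma\in[0,1)$. A triple $(y,v,\varepsilon)\in\mathcal H\times\mathcal H\times\mathbb R_+$ is acceptable for $(x,c,\sigma)$ if*

$$v\in T^\varepsilon(y),\qquad \|cv+y-x\|^2+2c\varepsilon\le\sigma^2\left(\|cv\|^2+\|y-x\|^2\right). \tag{6}$$

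Throughout this section $(y,v,\varepsilon)$ is such a triple, and

$$\beta:=\frac1{1-\sigma^2},\qquad \gamma:=\sqrt{\beta^2-1},\qquad t:=\frac c\beta. \tag{7}$$

When $v\ne0$, we also set

$$a:=\frac{\langle v,x-y\rangle-\varepsilon}{\|v\|^2},\qquad p:=x-av,\qquad d:=\|x-p\|. \tag{8}$$

The first lemma expresses the two conditions in (6) in this notation.

**Lemma 2** *If $y=x$, then $0\in T(x)$. If $y\ne x$, then $v\neq0$ and*

$$\|x-y\|^2\le\beta^2\,t(2a-t)\,\|v\|^2, \tag{9}$$

$$\langle w,y-z\rangle\le\langle v,p-z\rangle\quad\text{whenever } w\in T(z). \tag{10}$$

*In that case we also have*

$$2a>t,\qquad t\|v\|\le 2d,\qquad \|x-y\|\le\beta d. \tag{11}$$

**Proof.** Expanding the square in (6) gives

$$c^2\|v\|^2+\|x-y\|^2\le2\beta c\,(\langle v,x-y\rangle-\varepsilon).$$

If $y=x$ or $v=0$, the right-hand side equals $-2\beta c\varepsilon$. This forces $y=x$, $v=0$ and $\varepsilon=0$, so $0\in T(x)$ by (4) and maximality. Otherwise the right-hand side equals $2\beta ca\|v\|^2$, and substituting $c=\beta t$ gives (9).

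By (8), $\varepsilon=\langle v,p-y\rangle$. Inserting this in (4) gives (10).

Since $y\neq x$, (9) implies $2a>t$, so $d=a\|v\|\ge t\|v\|/2$. The last inequality in (11) follows from (9) and $t(2a-t)\le a^2$. ∎

We shall apply (10) three times: to the pair (2), to a solution of (1), and to an arbitrary point of the graph of $T$. The first application proves (5).

**Lemma 3** *If $y\ne x$, then $\|p-J_t(x)\|\le\gamma d$.*

**Proof.** Let $(z,w)$ satisfy (2). Then $tw=av+(p-z)$ and $y-z=tw-(x-y)$. Hence

$$
\begin{aligned}
d^2+\|p-z\|^2&=t^2\|w\|^2-2a\langle v,p-z\rangle\\
&\le 2a\langle w,x-y\rangle-t(2a-t)\|w\|^2\\
&\le\frac{a^2\|x-y\|^2}{t(2a-t)}\ \le\ \beta^2d^2 .
\end{aligned}
$$

The first inequality is (10). The second is $2\langle w,u\rangle-h\|w\|^2\le\|u\|^2/h$, with $u=a(x-y)$ and $h=t(2a-t)>0$. The third is (9). Subtracting $d^2$ finishes the proof. ∎

This calculation explains the choice of $t$. Completing the square produces the coefficient $t(2a-t)$, and for $t=(1-\sigma^2)c$ the same coefficient appears in the acceptance rule (9).

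The method to be analyzed is [13, Algorithm 2.1].

**Algorithm 2.1** *Fix $x^0\in\mathcal H$, $\bar\sigma\in[0,1)$, $\bar c>0$ and $\theta\in(0,1)$. For $k=0,1,\dots$:*

1. *Select $c_k\ge\bar c$, $\sigma_k\in[0,\bar\sigma]$, and a triple $(y^k,v^k,\varepsilon_k)$ acceptable for $(x^k,c_k,\sigma_k)$.*
2. *Stop if $y^k=x^k$.*
3. *Select $\tau_k\in[1-\theta,1+\theta]$ and put*
$$a_k:=\frac{\langle v^k,x^k-y^k\rangle-\varepsilon_k}{\|v^k\|^2},\qquad x^{k+1}:=x^k-\tau_ka_kv^k.$$

The exact proximal pair for $c_k$, with $\varepsilon_k=0$, is always acceptable. By Lemma 2, Step 3 is well defined and the algorithm can stop only at a solution.

## 3 Convergence analysis

It remains to study infinite sequences $\{x^k\}$ generated by Algorithm 2.1. Let $\beta_k,\gamma_k,t_k,p^k,d_k$ be the quantities (7) and (8) at iteration $k$. Let $\bar\beta,\bar\gamma$ be the values of $\beta,\gamma$ for $\sigma=\bar\sigma$, and put $\theta_k:=|1-\tau_k|$. Then

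$$\beta_k\le\bar\beta,\qquad\gamma_k\le\bar\gamma,\qquad t_k\ge\bar c/\bar\beta,\qquad\theta_k\le\theta. \tag{12}$$

We begin with [13, Theorem 6], which needs only Lemma 2.

**Theorem 4** *If $T^{-1}(0)\ne\emptyset$, then $d_k\to0$ and $\{x^k\}$ converges weakly to a point of $T^{-1}(0)$.*

**Proof.** Let $x^*\in T^{-1}(0)$. Taking $(z,w)=(x^*,0)$ in (10) gives $\langle v^k,p^k-x^*\rangle\ge0$, that is, $\langle a_kv^k,x^k-x^*\rangle\ge d_k^2$. Expanding $\|x^k-x^*-\tau_ka_kv^k\|^2$ and using $2\tau_k-\tau_k^2=1-\theta_k^2$, we get

$$\|x^{k+1}-x^*\|^2+(1-\theta_k^2)\,d_k^2\le\|x^k-x^*\|^2. \tag{13}$$

Thus $\{\|x^k-x^*\|\}$ converges, $d_k\to0$, and $\{x^k\}$, $\{p^k\}$ are bounded. By (11) and (12), $v^k\to0$ and $y^k-x^k\to0$ strongly.

Let $\bar x$ be the weak limit of a subsequence of $\{x^k\}$. Passing to the limit in (10) along this subsequence gives $\langle w,\bar x-z\rangle\le0$ whenever $w\in T(z)$. By maximality, $0\in T(\bar x)$.

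If $\hat x$ is another such limit, it is also a solution, so $\|x^k-\hat x\|^2-\|x^k-\bar x\|^2$ converges. Hence $\langle x^k,\bar x-\hat x\rangle$ converges. Its limit equals both $\langle\bar x,\bar x-\hat x\rangle$ and $\langle\hat x,\bar x-\hat x\rangle$, so $\hat x=\bar x$. The bounded sequence $\{x^k\}$ therefore converges weakly to $\bar x$. ∎

For the rate we assume, as in [9, 13], that $T^{-1}$ is Lipschitz-continuous at zero. This means that $T^{-1}(0)=\{x^*\}$ and, for some $L,\delta>0$,

$$w\in T(z),\ \|w\|\le\delta\quad\Longrightarrow\quad\|z-x^*\|\le L\|w\|. \tag{14}$$

For $m>0$ and $s\in[0,1)$, define

$$q(m,s):=\frac{m+s}{\sqrt{1-s^2+(m+s)^2}}=\left(1+\frac{1-s^2}{(m+s)^2}\right)^{-1/2}.$$

The second expression shows that $q<1$ and that $q$ increases in each argument.

**Theorem 5** *If $T^{-1}$ is Lipschitz-continuous at zero, then for all sufficiently large $k$,*

$$\|x^{k+1}-x^*\|\le q(\mu_k,\theta_k)\,\|x^k-x^*\|,\qquad\text{where}\quad \mu_k:=\gamma_k+\frac{L}{c_k}\,\beta_k(1+\gamma_k).$$

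**Proof.** Let $z^k:=J_{t_k}(x^k)$ and $w^k:=(x^k-z^k)/t_k\in T(z^k)$. By Lemma 3,

$$\|p^k-z^k\|\le\gamma_kd_k,\qquad\text{and hence}\qquad \|w^k\|\le(1+\gamma_k)\,d_k/t_k.$$

By Theorem 4 and (12), $w^k\to0$. So (14) applies for large $k$, and gives

$$\|x^{k+1}-x^*\|\le\|x^{k+1}-p^k\|+\|p^k-z^k\|+L\|w^k\|\le(\theta_k+\mu_k)\,d_k. \tag{15}$$

Substituting this lower bound for $d_k$ into (13) proves the assertion. ∎

Theorem 5 contains all the rate statements made in [13, Section 3]: Theorem 8, the relaxed estimate stated there without proof, and Remark 9. We record them in that order.

**Corollary 6** *Suppose that $T^{-1}$ is Lipschitz-continuous at zero, and define, as in [13],*

$$\alpha:=\frac L{\bar c}\cdot\frac{1+\sqrt{1-(1-\bar\sigma^2)^2}}{1-\bar\sigma^2},\qquad \lambda:=\sqrt{\alpha^2+1}\sqrt{\bar\beta^2-1}+\alpha\bar\beta.$$

1. *If $\tau_k=1$ for all $k$, then for all sufficiently large $k$,*
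$$\|x^{k+1}-x^*\|\le\frac{\lambda}{\sqrt{1+\lambda^2}}\,\|x^k-x^*\|.$$
2. *For arbitrary $\tau_k\in[1-\theta,1+\theta]$ and all sufficiently large $k$,*
$$\|x^{k+1}-x^*\|\le\frac{\lambda+\theta}{\sqrt{1-\theta^2+(\lambda+\theta)^2}}\,\|x^k-x^*\|.$$
3. *If $c_k\to\infty$, $\sigma_k\to0$ and $\tau_k\to1$, then $x^k\to x^*$ superlinearly.*

*Items 1 and 2 remain true with $\lambda$ replaced by $\mu:=\bar\gamma+(L/\bar c)\bar\beta(1+\bar\gamma)$. Moreover $\mu\le\lambda$, with strict inequality if $\bar\sigma>0$.*

**Proof.** Since $\alpha=(L/\bar c)(\bar\beta+\bar\gamma)$ and $\bar\beta\ge1$,

$$\mu_k\le\mu\le\bar\gamma+\alpha\bar\beta\le\lambda,$$

and the last inequality is strict if $\bar\gamma>0$. Items 1 and 2, with either constant, follow from Theorem 5 and the monotonicity of $q$. In item 3, $\mu_k\to0$ and $\theta_k\to0$, so $q(\mu_k,\theta_k)\to0$. ∎

We close with two observations that are not needed for the proofs above.

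**Remark 7** *The constant in Lemma 3 cannot be reduced for any $\sigma$. Let $\mathcal H=\mathbb R^2$, and let $T$ have graph $\{0\}\times\mathbb R^2$, so that $J_t\equiv0$. Given $x\ne0$, take $y=0$, $\varepsilon=0$, and $v$ of norm $\|x\|/c$ making an angle $\varphi$ with $x$, where $\cos\varphi=1-\sigma^2$. Then (6) holds with equality, and $\|p\|=d\tan\varphi=\gamma d$.*

**Remark 8** *As for the classical method [4], the solution need not be unique. Suppose that $S:=T^{-1}(0)\neq\emptyset$ and that (14) holds with $\operatorname{dist}(z,S)$ in place of $\|z-x^*\|$. Then (15) holds with $\operatorname{dist}(x^{k+1},S)$ on the left. Taking the infimum over $x^*\in S$ in (13), we obtain $\operatorname{dist}(x^{k+1},S)\le q(\mu_k,\theta_k)\operatorname{dist}(x^k,S)$ for all sufficiently large $k$.*
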